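# The Learnability of Quantum Measurements with Arbitrarily Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Hsieh and Yeh showed that the number of random probe states needed to learn a two-outcome quantum measurement is linear in the dimension $d$ of the Hilbert space. Most detectors have many more than two outcomes, and we ask how many further probes these outcomes cost.

Our main result is that they cost nothing. For every number of outcomes, the optimal total variation error after $n$ probes is of order $\min\{1,\sqrt{d/n},d^{3/2}/n\}$, and every measurement that fits the data attains it. The proof rests on a Rademacher complexity bound that contains neither the number of outcomes nor a logarithm. We also find the limits of this phenomenon. If an adversary presents the probes, a $k$-outcome measurement costs order $d\log\min\{k,d\}$ mistakes. If the device has a quantum output, fitting the data can require order $d^2$ probes. Nevertheless, a regularised learner attains excess infidelity $O(\sqrt{d/n})$ for every convex class of channels, whatever the output dimension.

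## 1. Introduction

*Statistical learning theory* offers an alternative to tomography. Instead of reconstructing a quantum object, one predicts its behaviour on tests drawn from an unknown distribution. Aaronson [1] proved that $O(\log d)$ two-outcome tests suffice to learn a state on $\mathbb C^d$ in this sense. Cheng, Hsieh and Yeh [2] exchanged the roles of states and measurements. Their learner receives random *probe states* together with the outcome statistics of an unknown two-outcome measurement. They bounded the fat-shattering dimension by $O(d/\epsilon^2)$ and the Rademacher complexity by $O(\sqrt d)$.

For $k$ outcomes, Ref. [2] proposes to learn each element of the measurement separately. The errors then add up, and the resulting guarantee for total variation error $\epsilon$ is $O(dk^2/\epsilon^2)$ probes. Later bounds also depend on the size of the output. Banchi, Pereira and Pirandola [3] obtained a distribution-dependent generalisation bound for quantum classifiers, with a constant that depends on the number of classes. Following the online learning of states [4], Bansal *et al.* [5] and Raza *et al.* [6] treated general channels. The regret bound of Ref. [5] for output dimension $m$ corresponds to $O(d^2\log(dm)/\epsilon^2)$ scalar tests.

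Several other works use different models. Gong and Aaronson [7] predict many-outcome statistics of an unknown *state*. Refs. [8, 9] count the uses of a device in tomography with chosen probes. In Refs. [10, 11] the training states are supplied as quantum systems.

Some dependence on $k$ looks unavoidable. The measurements that merely relabel a fixed basis already have metric entropy of order $d\log k$. We show that the dependence is nevertheless absent.

### 1.1. Contributions of this work

**How many probe states does a measurement with many outcomes require?** It requires as many as a yes-no measurement. The Rademacher complexity of the total variation loss is at most $4\sqrt d$, for every $k$ and for arbitrary labels (Theorem 4.1). With exact statistics, the sample complexity is of order
$$\min\{d/\epsilon^2,\ d^{3/2}/\epsilon\}$$
for every $k\ge2$ (Theorem 4.2 and Proposition 4.1). The randomness of the probes is essential, since the number of outcomes does matter against an adversary (Theorem 4.3).

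**What changes if the post-measurement state must be predicted too?** The fat-shattering dimension of the loss is then not bounded by any function of $d$, and a hypothesis can fit order $d^2$ exact examples without generalising (Theorem 5.1). The sample complexity still remains linear in $d$: excess infidelity $\epsilon$ can be reached with $O(d/\epsilon^2)$ examples, which is optimal (Theorem 5.2).

Section 2 collects the tools from learning theory, and Section 3 sets up the model. Measurements are treated in Section 4, and instruments and channels in Section 5. Section 6 concludes.

*Notation.* We write $\mathcal Q(\mathbb C^d)$ for the set of states, $\mathcal I$ for the identity, and $\|\cdot\|_p$ for the Schatten norms. The variables $\gamma_i$ are independent uniform signs, and $g_i,g_i',g_i''$ are independent standard real Gaussians. Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\simeq$ hide absolute constants.

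## 2. Background of Statistical Learning Theory

Let $z_1,\dots,z_n$ be independent examples with law $\mu$. A hypothesis $h$ suffers a loss $\ell_h(z)\in[0,1]$. Its risk is $L(h)=\mathbb E\,\ell_h(z)$, and its empirical risk is $\widehat L_n(h)=\frac1n\sum_i\ell_h(z_i)$. The *Rademacher complexity* of the loss class is
$$\mathcal R_n=\frac1{\sqrt n}\,\mathbb E\sup_h\sum_{i=1}^n\gamma_i\ell_h(z_i).$$

**Theorem 2.1** (Uniform Convergence [12, 13]). *We have $\mathbb E\sup_h\big(L(h)-\widehat L_n(h)\big)\le2\mathcal R_n/\sqrt n$. Moreover, with probability at least $1-\delta$,*
$$\sup_h|L(h)-\widehat L_n(h)|\le\frac{2\mathcal R_n}{\sqrt n}+\sqrt{\frac{\log(2/\delta)}{2n}}.$$

The examples $z_1,\dots,z_n$ are *$\epsilon$-shattered* if there are numbers $\alpha_i$ such that, for every sign vector $s$, some $h$ satisfies $s_i(\ell_h(z_i)-\alpha_i)\ge\epsilon$ for all $i$. The largest such $n$ is the *fat-shattering dimension*. An $\epsilon$-shattered set obeys
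$$\mathbb E_\gamma\sup_h\sum_i\gamma_i\ell_h(z_i)\ge\epsilon n.\tag{2.1}$$

We use the Gaussian comparison theorem in the form that allows a common mean.

**Theorem 2.2** (Sudakov–Fernique [14, Theorem 2.2.3]). *Let $T$ be a separable metric space, and let $a:T\to\mathbb R^p$, $a':T\to\mathbb R^{p'}$ and $b:T\to\mathbb R$ be continuous. If $\|a(s)-a(t)\|_2\le\|a'(s)-a'(t)\|_2$ for all $s,t$, then*
$$\mathbb E\sup_t\big[\langle g,a(t)\rangle+b(t)\big]\le\mathbb E\sup_t\big[\langle g',a'(t)\rangle+b(t)\big].$$

## 3. The Framework for Learning Measurements with Many Outcomes

Let $\mathcal M_{d,k}$ be the set of POVMs $M=(M_1,\dots,M_k)$ on $\mathbb C^d$, and put $M(\rho)=(\operatorname{Tr}M_j\rho)_{j=1}^k$. An example is a pair $(\rho,y)$, where $\rho\in\mathcal Q(\mathbb C^d)$ is described classically and $y$ is a probability vector. The loss is the total variation distance
$$\ell_M(\rho,y)=\mathrm{TV}(M(\rho),y)=\sum_j(y_j-\operatorname{Tr}M_j\rho)_+ .$$

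The law of $(\rho,y)$ is arbitrary. Three cases are of particular interest.

1. **Exact statistics.** Here $y=\Pi(\rho)$ for an unknown $\Pi\in\mathcal M_{d,k}$. This is the model of Ref. [2]. We call $M$ *consistent* if $\widehat L_n(M)=0$.
2. **Observed frequencies.** The vector $y$ records finitely many runs of $\Pi$ on $\rho$.
3. **Classification.** The vector $y$ is a point mass on a class label. The loss is then the probability of misclassification, as in Ref. [3].

It costs nothing to treat a wider family of losses. For a function $\varphi:[0,\infty)\to\mathbb R$ with Lipschitz constant $c_\varphi>0$, define
$$\ell^\varphi(x,y)=\sum_{j:\,y_j>0}y_j\,\varphi\Big(\sqrt{x_j/y_j}\Big).$$
Total variation corresponds to $\varphi(t)=(1-t^2)_+$, with $c_\varphi=2$. The squared Hellinger distance corresponds to $\varphi(t)=1-t$.

We also record an elementary fact. Among $n+1$ Hermitian $d\times d$ matrices, at most $d^2$ lie outside the real span of the others. By exchangeability, independent probes with a common law satisfy
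$$\Pr\{\rho_{n+1}\notin\operatorname{span}(\rho_1,\dots,\rho_n)\}\le\frac{d^2}{n+1}.\tag{3.1}$$

## 4. Learning Quantum Measurements

### 4.1. The Rademacher Complexity

**Theorem 4.1** (Rademacher Complexity for Any Number of Outcomes). *For all $k$ and all examples $(\rho_1,y_1),\dots,(\rho_n,y_n)$,*
$$\mathbb E_\gamma\sup_{M\in\mathcal M_{d,k}}\sum_{i=1}^n\gamma_i\,\ell^\varphi(M(\rho_i),y_i)\le2c_\varphi\operatorname{Tr}\Big(\sum_{i=1}^n\rho_i\Big)^{1/2}\le2c_\varphi\sqrt{nd}.$$

*Proof.* The plan is to replace the constraint $\sum_jM_j=\mathcal I$ by a Lagrange multiplier, which separates the outcomes. We then show that outcome $j$ contributes an amount that is *linear* in the labels $y_{ij}$. Since $\sum_jy_{ij}=1$, the number of outcomes disappears. The ingredients are familiar from the analysis of two-layer networks [12], vector contraction [15] and offset complexities [16].

(i) *One positive operator.* We claim that for all vectors $u_1,\dots,u_N\in\mathbb C^d$ and all $\Lambda\succ0$,
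$$\mathbb E\sup_{A\succeq0}\Big[\sum_rg_r\sqrt{\langle u_r,Au_r\rangle}-\operatorname{Tr}\Lambda A\Big]\le\frac2\pi\sum_r\langle u_r,\Lambda^{-1}u_r\rangle.\tag{4.1}$$
Let $v$ be a circular complex Gaussian vector with covariance $A$. Then
$$\sqrt{\langle u,Au\rangle}=\tfrac2{\sqrt\pi}\,\mathbb E_v|\langle u,v\rangle|,\qquad\operatorname{Tr}\Lambda A=\mathbb E_v\langle v,\Lambda v\rangle.$$
For each fixed $g$, the supremum in (4.1) is therefore at most
$$\sup_{v\in\mathbb C^d}\Big[\tfrac2{\sqrt\pi}\sum_rg_r|\langle u_r,v\rangle|-\langle v,\Lambda v\rangle\Big].$$
The modulus is a contraction from $\mathbb C=\mathbb R^2$ to $\mathbb R$. Put $h=\sum_r(g_r'+\mathrm ig_r'')u_r$. By Theorem 2.2, the expectation of the last display is at most
$$\mathbb E\sup_v\Big[\tfrac2{\sqrt\pi}\operatorname{Re}\langle h,v\rangle-\langle v,\Lambda v\rangle\Big]=\frac1\pi\,\mathbb E\langle h,\Lambda^{-1}h\rangle.$$
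This equals the right-hand side of (4.1).

(ii) *One outcome.* Fix $j$ and write $\rho_i=\sum_lu_{il}u_{il}^\dagger$. For $A\succeq0$ define
$$a_{ij}(A)=y_{ij}\,\varphi\Big(\sqrt{\operatorname{Tr}(A\rho_i)/y_{ij}}\Big),\qquad w_i(A)=\Big(\sqrt{\langle u_{il},Au_{il}\rangle}\Big)_l,$$
with $a_{ij}=0$ when $y_{ij}=0$. Since $\|w_i(A)\|_2=\sqrt{\operatorname{Tr}A\rho_i}$, we have
$$|a_{ij}(A)-a_{ij}(A')|\le c_\varphi\sqrt{y_{ij}}\,\|w_i(A)-w_i(A')\|_2 .$$
Apply Theorem 2.2, and then apply (4.1) to the vectors $c_\varphi\sqrt{y_{ij}}\,u_{il}$, indexed by $(i,l)$. This gives
$$\mathbb E\sup_{A\succeq0}\Big[\sum_ig_ia_{ij}(A)-\operatorname{Tr}\Lambda A\Big]\le\frac{2c_\varphi^2}\pi\sum_iy_{ij}\operatorname{Tr}\Lambda^{-1}\rho_i.\tag{4.2}$$

(iii) *All outcomes.* Every POVM satisfies $\sum_j\operatorname{Tr}\Lambda M_j=\operatorname{Tr}\Lambda$. Hence
$$\sum_ig_i\ell^\varphi(M(\rho_i),y_i)=\operatorname{Tr}\Lambda+\sum_j\Big[\sum_ig_ia_{ij}(M_j)-\operatorname{Tr}\Lambda M_j\Big].$$
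Put $\Sigma=\sum_i\rho_i$. Maximising each bracket separately and summing (4.2) over $j$, we obtain
$$\mathbb E\sup_M\sum_ig_i\ell^\varphi(M(\rho_i),y_i)\le\operatorname{Tr}\Lambda+\frac{2c_\varphi^2}\pi\operatorname{Tr}\Lambda^{-1}\Sigma.$$
Take $\Lambda=c_\varphi\sqrt{2/\pi}\,(\Sigma+\theta\mathcal I)^{1/2}$ and let $\theta\downarrow0$. The bound becomes $2c_\varphi\sqrt{2/\pi}\operatorname{Tr}\Sigma^{1/2}$.

Writing $g_i=\gamma_i|g_i|$ and using Jensen's inequality shows that the Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one. Finally, $\operatorname{Tr}\Sigma^{1/2}\le\sqrt{d\operatorname{Tr}\Sigma}=\sqrt{nd}$. ∎

**Corollary 4.1.** *Consider the total variation loss, and let $\bar\rho=\mathbb E\rho$. For every $k$,*
$$\mathcal R_n\le4\operatorname{Tr}\sqrt{\bar\rho}\le4\sqrt d,$$
*and the fat-shattering dimension of the loss class is at most $16d/\epsilon^2$. With probability at least $1-\delta$,*
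$$\sup_{M\in\mathcal M_{d,k}}|L(M)-\widehat L_n(M)|\le\frac{8\operatorname{Tr}\sqrt{\bar\rho}}{\sqrt n}+\sqrt{\frac{\log(2/\delta)}{2n}}.$$

*Proof.* Combine Theorem 4.1 with the concavity of $\Sigma\mapsto\operatorname{Tr}\Sigma^{1/2}$, Eq. (2.1) and Theorem 2.1. ∎

For pure probes, $(\operatorname{Tr}\sqrt{\bar\rho})^2$ is the quantity $\mathcal B$ of Ref. [3]. In that case their classification bound thus holds with a constant independent of the number of classes.

*Remark.* Suppose that $y$ is the frequency vector of $s$ runs of $\Pi$. Then $L(\Pi)\le\frac12\sqrt{k/s}$. By Theorem 2.1 and the triangle inequality, an empirical risk minimiser $\widehat M$ satisfies
$$\mathbb E\,\mathrm{TV}(\widehat M(\rho),\Pi(\rho))\le8\sqrt{d/n}+\sqrt{k/s}.$$
So $k$ affects how often a probe is repeated, but not how many different probes must be prepared.

### 4.2. The Sample Complexity

**Theorem 4.2** (Learning from Exact Statistics). *For every $k$, every $\Pi\in\mathcal M_{d,k}$ and every distribution of probes,*
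$$\mathbb E\sup_{M\text{ consistent}}L(M)\le\min\Big\{8\sqrt{\frac dn},\ \frac{16\,d^{3/2}}n\Big\}.$$

*Proof.* The first bound follows from Theorem 2.1 and Corollary 4.1.

For the second, let $K$ be the span of the first $n_1=\lfloor n/2\rfloor$ probes. Let $N$ count how many of the remaining $n_2=\lceil n/2\rceil$ probes lie outside $K$. By (3.1), $\mathbb EN\le n_2d^2/(n_1+1)$.

By linearity, a consistent $M$ has zero loss on $K$. Condition on $K$, and apply Theorem 2.1 to the losses $\mathbf 1\{\rho\notin K\}\,\ell_M$ on the last $n_2$ examples. Only $N$ terms of the Rademacher sum survive, so Theorem 4.1 bounds its expected supremum by $4\sqrt{dN}$. Therefore
$$\mathbb E\sup_{M\text{ consistent}}L(M)\le\frac8{n_2}\sqrt{d\,\mathbb EN}\le\frac{8d^{3/2}}{\sqrt{n_2(n_1+1)}}\le\frac{16d^{3/2}}n.\qquad∎$$

Both regimes are optimal, and two outcomes suffice to show it.

**Proposition 4.1.** *Let $d,k\ge2$ and $n\ge1$. Consider any learner, which may be randomised and need not output a POVM. There are a target $\Pi\in\mathcal M_{d,k}$ and a distribution of probes for which its expected risk is $\gtrsim\min\{1,\sqrt{d/n},d^{3/2}/n\}$.*

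*Proof.* Fix an integer $1\le r\le d/2$ and put $b=\lfloor d/(2r)\rfloor$. Draw independent uniform sign matrices $Z^1,\dots,Z^b$ of size $r\times r$. The unit sphere of $\mathbb R^r$ has a $\frac14$-net of size at most $9^r$, and $\|Z\|_\infty$ is at most twice the maximum of $x^TZx'$ over pairs of net points. Hoeffding's inequality thus gives
$$\Pr\{\|Z^l\|_\infty>8\sqrt r\}\le81^re^{-8r}<0.03 .$$
Let $\widetilde Z^l=Z^l$ if $\|Z^l\|_\infty\le8\sqrt r$, and let $\widetilde Z^l=0$ otherwise. Padding the direct sum with zeros, define
$$\Pi_1=\frac{\mathcal I}2+\frac1{16\sqrt r}\bigoplus_{l=1}^b\begin{pmatrix}0&\widetilde Z^l\\(\widetilde Z^l)^T&0\end{pmatrix},\qquad\Pi_2=\mathcal I-\Pi_1,\qquad\Pi_j=0\quad(j>2).$$

To each of the $N=br^2\ge dr/4$ entries $(l,s,t)$ we attach a probe, namely the equal superposition of the two basis vectors that index the entry. Its first outcome has probability $\frac12+\widetilde Z^l_{st}/(16\sqrt r)$. Give each probe the mass $\min\{1/N,1/(2n)\}$. Put the remaining mass on $\mathcal I/d$, whose statistics do not depend on the signs.

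Fix an entry. Consider the event that its probe is not sampled and that $\|Z^l\|_\infty\le8\sqrt r$ for both values of $Z^l_{st}$. This event is independent of $Z^l_{st}$ and has probability at least $\frac12\cdot0.94>\frac14$. On it, the training set does not depend on $Z^l_{st}$. The expected error at this probe is therefore at least $1/(64\sqrt r)$. Summing over the entries, the expected risk is at least
$$\frac1{64\sqrt r}\min\Big\{1,\frac{dr}{8n}\Big\}.$$

Now take $r=\min\{\lceil n/d\rceil,\lfloor d/2\rfloor\}$. If $r=\lceil n/d\rceil$, the bound is $\gtrsim\min\{1,\sqrt{d/n}\}$. Otherwise $d/3\le r<n/d$, and it is $\gtrsim d^{3/2}/n$. Some fixed choice of the signs is at least as bad as the average. ∎

### 4.3. The Relationship to Online Learning

In the online model the probes form an arbitrary sequence. The learner predicts $\Pi(\rho_t)$ and is then shown its value. An *$\epsilon$-mistake* is a prediction with total variation error at least $\epsilon$. We give the learner the calibration datum $\Pi(\mathcal I/d)$ in advance.

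**Theorem 4.3** (Outcomes Matter Against an Adversary). *Let $d,k\ge2$. Some learner makes at most $d\log\min\{k,d\}/(2\epsilon^2)$ $\epsilon$-mistakes. Every deterministic learner can be forced to make at least $\frac d4\lfloor\log_2\min\{k,d\}\rfloor$ $\frac12$-mistakes.*

*Proof.* (i) *Upper bound.* We use relative entropy projections, a standard method [17, 4]. Put $w=\Pi(\mathcal I/d)$, discard the outcomes with $w_j=0$, and set
$$M^0_j=w_j\mathcal I,\qquad D(M\|M')=\sum_j\operatorname{Tr}M_j(\log M_j-\log M_j').$$
Let $M^t$ minimise $D(\cdot\|M^0)$ among the POVMs consistent with the first $t$ probes. In round $t$, predict $M^{t-1}(\rho_t)$.

The consistent sets are convex and nested. The Pythagorean inequality for relative entropy gives $D(M^t\|M^0)\ge D(M^t\|M^{t-1})+D(M^{t-1}\|M^0)$. Hence
$$\sum_tD(M^t\|M^{t-1})\le D(\Pi\|M^0)\le d\log\min\{k,d\}.$$
In the last step, $\Pi_j\preceq dw_j\mathcal I$ gives the bound $d\log d$, and $\Pi_j\preceq\mathcal I$ gives the bound $d\sum_jw_j\log(1/w_j)\le d\log k$.

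Now apply data processing with the measurement $\{\rho_t,\mathcal I-\rho_t\}$. Its second outcome contributes a non-negative amount, because both vectors involved have total mass $d-1$. Pinsker's inequality for the first outcome yields
$$D(M^t\|M^{t-1})\ge2\,\mathrm{TV}(\Pi(\rho_t),M^{t-1}(\rho_t))^2,$$
and the mistake bound follows.

(ii) *Lower bound.* Let $h=\lfloor\log_2\min\{k,d\}\rfloor$. We build a basis of $\mathbb C^{2^h}$ by a butterfly network with unknown signs. At level $l$ there is an orthonormal basis $u_{w|s}$, indexed by bit strings of lengths $|w|=l$ and $|s|=h-l$. Level $0$ is the standard basis. Given signs $\zeta_{w|s}$, define
$$u_{wb|s}=\tfrac1{\sqrt2}\big(u_{w|0s}+(-1)^b\zeta_{w|s}\,u_{w|1s}\big),\qquad b\in\{0,1\}.$$
The target measures in the last basis and reports $w\in\{0,1\}^h$.

Inverting the recursion shows that each $u_{w|s}$ is a superposition, with coefficients of equal modulus, of the final vectors whose labels extend $w$. Its outcome is thus uniform on the extensions of $w$, whatever the later signs are.

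The adversary presents the probes $(u_{w|0s}+u_{w|1s})/\sqrt2$ level by level. Each probe depends only on signs of earlier levels. It equals $u_{w0|s}$ or $u_{w1|s}$ according to $\zeta_{w|s}$. The two possible answers have disjoint supports and involve no other sign. So $\zeta_{w|s}$ can be chosen after the prediction to force an error of at least $\frac12$. This produces $h2^{h-1}$ mistakes.

Repeat the construction on $\lfloor d/2^h\rfloor\ge d/2^{h+1}$ orthogonal blocks. On the remaining dimensions, output a uniform string. The calibration datum is then always uniform, and there are at least $dh/4$ mistakes. ∎

In particular, Theorem 4.2 cannot be obtained from a worst-case mistake bound by the usual online-to-batch conversion.

## 5. Learning Quantum Instruments and Channels

An instrument returns an outcome together with a post-measurement state. It is a channel with block-diagonal output, so we treat general channels $\Phi$ from $\mathbb C^d$ to $\mathbb C^m$. An example is now a pair of classically described states $z=(\rho,\sigma)$. The loss is the infidelity
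$$\ell_\Phi(z)=1-F(\Phi(\rho),\sigma)^2,\qquad F(P,Q)=\|P^{1/2}Q^{1/2}\|_1.$$

We need three standard properties of the fidelity of positive matrices [18]. First, $F(XX^\dagger,YY^\dagger)=\|Y^\dagger X\|_1$. Second, $F^2$ is concave in each argument. Third, the Bures distance $B$ satisfies
$$B(P,Q)^2:=\operatorname{Tr}P+\operatorname{Tr}Q-2F(P,Q)=\min\{\|X-Y\|_2^2:\ XX^\dagger=P,\ YY^\dagger=Q\},\tag{5.1}$$
where $X$ and $Y$ range over square matrices.

### 5.1. The Failure of Uniform Convergence

**Theorem 5.1** (Quantum Outputs).

(i) *For $d\ge2$ and $m=2^d$, there are a target channel and a distribution of probes with the following property. Every training set of size $n$ admits a consistent channel whose risk is at least $\frac12\big(1-n/\binom d2\big)$, both in infidelity and in trace distance.*

(ii) *For every $d\ge1$ and $m=2^{N+1}$, the fat-shattering dimension of the infidelity loss at scale $\frac18$ is at least $N$.*

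*Proof.* Write $\mathsf X_a,\mathsf Z_a$ for the Pauli operators on qubit $a$.

(i) For a graph $\Gamma$ on $\{1,\dots,d\}$, put
$$P_a=\mathsf X_a\prod_{b<a,\ \{a,b\}\in\Gamma}\mathsf Z_b .$$
These Hermitian unitaries satisfy $\operatorname{Tr}P_aP_b=m\delta_{ab}$. They anticommute along the edges of $\Gamma$ and commute otherwise. The block matrix $(P_aP_b)_{a,b}$ is positive, so $\Phi_\Gamma(|a\rangle\langle b|)=P_aP_b/m$ defines a channel.

On the probe $(|a\rangle+|b\rangle)/\sqrt2$, the output is $\mathcal I/m$ if $\{a,b\}\in\Gamma$, and $(\mathcal I+P_aP_b)/m$ otherwise. The latter state is at infidelity $\frac12$ and trace distance $\frac12$ from $\mathcal I/m$. Let the target always output $\mathcal I/m$, and draw the pair $\{a,b\}$ uniformly. Taking $\Gamma$ to be the set of sampled pairs proves the claim.

(ii) For a Hermitian unitary $P$ on $N$ qubits, define the state
$$\omega_P=2^{-N-1}\begin{pmatrix}\mathcal I&P\\P&\mathcal I\end{pmatrix}.$$
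Then $F(\omega_P,\omega_Q)=2^{-N-1}\|\mathcal I+QP\|_1$. Take $Q=\mathsf Z_i$ and $P=\prod_{a\in A}\mathsf X_a$ for a set $A\subseteq\{1,\dots,N\}$. The squared fidelity is $\frac12$ if $i\in A$ and $\frac14$ otherwise. The constant channels with outputs $\omega_P$ therefore shatter any $N$ examples with labels $\omega_{\mathsf Z_1},\dots,\omega_{\mathsf Z_N}$. ∎

By (3.1), the order $d^2$ in part (i) is the worst possible.

### 5.2. The Sample Complexity

Convex problems can be learnable without uniform convergence [19, 20], and this happens here.

**Theorem 5.2** (Learning Channels with Any Output Dimension). *Let $\mathcal C$ be a compact convex set of channels from $\mathbb C^d$ to $\mathbb C^m$. There is a learner with output $\widehat\Phi\in\mathcal C$ such that, for every distribution of examples,*
$$\mathbb EL(\widehat\Phi)\le\min_{\Phi\in\mathcal C}L(\Phi)+11\sqrt{d/n}.$$

The proof uses leave-one-out stability [21, 19] with a regulariser built from the examples. Power-type regularisers have removed logarithms from matrix problems before [22]. For $d=1$ the task is to estimate a fidelity barycentre, a problem studied in Ref. [23].

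We identify a channel with its Choi matrix $J\succeq0$. Thus $\operatorname{Tr}J=d$ and $\Phi(\rho)=\operatorname{Tr}_1[(\rho^T\otimes\mathcal I)J]$. For an example $z=(\rho,\sigma)$ and a Hermitian matrix $G$, put
$$f_z(J)=F\big(\operatorname{Tr}_1[(\rho^T\otimes\mathcal I)J],\sigma\big),\qquad W_z=\rho^T\otimes\sigma,\qquad q_z(G)=\operatorname{Tr}\big(W_z^{1/2}GW_z^{1/2}G\big).$$
Here $q_z(G)=\|W_z^{1/4}GW_z^{1/4}\|_2^2$ is a non-negative quadratic form with $q_z(\mathcal I)=1$. For $G\succ0$, define
$$B_G(J,J')=B\big(G^{-1/2}JG^{-1/2},\,G^{-1/2}J'G^{-1/2}\big).$$

**Lemma 5.1.** *For $J,J'\succeq0$ and $G\succ0$, we have $|f_z(J)-f_z(J')|\le q_z(G)^{1/4}B_G(J,J')$.*

*Proof.* Write $W=W_z$ and $\omega=\rho^T=\sum_a\omega_a|a\rangle\langle a|$, where $\{|a\rangle\}$ is an eigenbasis. For a block column $X=\sum_a|a\rangle\otimes X_a$, let $\operatorname{row}(X)=(X_1\ \cdots\ X_d)$. Then $\operatorname{row}(X)\operatorname{row}(X)^\dagger=\operatorname{Tr}_1XX^\dagger$. By the duality of the trace norm and the operator norm,
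$$f_z(XX^\dagger)=\|\operatorname{row}(W^{1/2}X)\|_1=\max\big\{|\operatorname{Tr}U^\dagger W^{1/2}X|:\ \operatorname{Tr}_1UU^\dagger\preceq\mathcal I\big\}.$$
In particular, this is a seminorm in $X$.

Fix an admissible $U$ and put $P=UU^\dagger$. Every block $U_a$ is a contraction, so $U^\dagger(\omega\otimes\mathcal I)U=\sum_a\omega_aU_a^\dagger U_a\preceq\mathcal I$. Equivalently, $\omega^{1/2}P\omega^{1/2}\preceq\mathcal I$, where we omit tensor factors of the identity. It follows that
$$q_z(P)=\operatorname{Tr}\big[(\omega^{1/2}P\omega^{1/2})(\sigma^{1/2}P\sigma^{1/2})\big]\le\operatorname{Tr}[\sigma\operatorname{Tr}_1P]\le1.$$
Two applications of the Cauchy–Schwarz inequality, the second for the form $q_z$, give
$$|\operatorname{Tr}U^\dagger W^{1/2}X|^2\le\operatorname{Tr}\big(W^{1/2}GW^{1/2}P\big)\,\|G^{-1/2}X\|_2^2\le q_z(G)^{1/2}\|G^{-1/2}X\|_2^2.$$
Apply this to $X-X'$, where $XX^\dagger=J$ and $X'X'^\dagger=J'$. The triangle inequality for the seminorm and Eq. (5.1) finish the proof. ∎

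We now define the regulariser. Add the artificial example $z_0=(\mathcal I/d,\mathcal I/m)$, and write $f_i,q_i,W_i$ for the objects attached to $z_i$. For $\kappa>0$, a finite index set $S\ni0$ and $J\succ0$, let
$$R_S(J)=\min_{G\succ0}\Big\{\operatorname{Tr}G^{-1}J+\frac\kappa2\sum_{i\in S}q_i(G)\Big\}.$$
Since $q_0(G)=\operatorname{Tr}G^2/(dm)$, the objective is strictly convex in $G$. It diverges at infinity and at the boundary of the cone, locally uniformly in $J$. Hence the minimiser $G$ exists and is unique. By Danskin's theorem, $R_S$ is differentiable with gradient $G^{-1}$. It is also non-negative, concave, and increasing in both $J$ and $S$.

**Lemma 5.2.** *Let $G$ be the minimiser for $R_S(J)$. Then:*

(a) $R_S(J)=\frac32\kappa\sum_{i\in S}q_i(G)$;

(b) $R_S(J)-R_{S\setminus\{i\}}(J)\le\frac32\kappa\,q_i(G)$ *for every* $i\in S\setminus\{0\}$;

(c) $R_S(J')\le R_S(J)+\operatorname{Tr}G^{-1}(J'-J)-\frac12B_G(J,J')^2$ *for every* $J'\succ0$.

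*Proof.* The stationarity condition reads
$$J=\sum_{i\in S}J_i,\qquad J_i=\kappa\,GW_i^{1/2}GW_i^{1/2}G\succeq0.$$
Since $\operatorname{Tr}G^{-1}J_i=\kappa q_i(G)$, part (a) follows.

The same $G$ is stationary, hence optimal, for $R_{S\setminus\{i\}}(J-J_i)$. Note that $J-J_i\succeq J_0\succ0$. Monotonicity and (a) now give
$$R_{S\setminus\{i\}}(J)\ge R_{S\setminus\{i\}}(J-J_i)=R_S(J)-\tfrac32\kappa q_i(G),$$
which is (b).

For (c), put $P=G^{-1/2}JG^{-1/2}$, $Q=G^{-1/2}J'G^{-1/2}$ and $T_i=G^{1/2}W_i^{1/2}G^{1/2}$. Then $P=\kappa\sum_iT_i^2$ and $R_S(J)=\frac32\operatorname{Tr}P$. For every $H\succ0$,
$$q_i(G^{1/2}HG^{1/2})=\operatorname{Tr}T_iHT_iH\le\operatorname{Tr}T_i^2H^2.$$
Testing the minimum with $G^{1/2}HG^{1/2}$ therefore gives $R_S(J')\le\operatorname{Tr}H^{-1}Q+\frac12\operatorname{Tr}PH^2$.

Choose $H=P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2}$. It satisfies $HPH=Q$ and $\operatorname{Tr}H^{-1}Q=\operatorname{Tr}PH=F(P,Q)$. Thus
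$$R_S(J')\le F(P,Q)+\tfrac12\operatorname{Tr}Q=\tfrac32\operatorname{Tr}P+\operatorname{Tr}(Q-P)-\tfrac12B(P,Q)^2.\qquad∎$$

*Proof of Theorem 5.2.* Put $\kappa=d/n$ and $\eta=\sqrt\kappa/2$. Assume first that every $J\in\mathcal C$ is positive definite. Given the examples indexed by $S\setminus\{0\}$, the learner outputs a maximiser over $\mathcal C$ of the concave function
$$\Psi_S(J)=\eta\sum_{i\in S\setminus\{0\}}f_i(J)^2+R_S(J).$$

For the analysis, draw $n+1$ examples and let $S=\{0,\dots,n+1\}$. Let $J$ maximise $\Psi_S$, and let $G$ be the minimiser for $R_S(J)$. Let $J^{(i)}$ be the learner's output when $z_i$ is withheld. Abbreviate
$$q_i=q_i(G),\qquad\beta_i=B_G(J,J^{(i)}),\qquad\delta_i=f_i(J)^2-f_i(J^{(i)})^2.$$

(i) *The weights $q_i$ are small on average.* Testing the minimum with the identity gives
$$R_S(J)\le d+\tfrac\kappa2(n+2)\le\tfrac32\kappa(n+1).\tag{5.2}$$
By Lemma 5.2(a), the average of $q_1,\dots,q_{n+1}$ is at most $1$.

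(ii) *Stability.* The optimality of $J$ and the concavity of the $f_l^2$ imply that, for all $J'\in\mathcal C$,
$$\eta\sum_{l\ge1}\big(f_l(J')^2-f_l(J)^2\big)+\operatorname{Tr}G^{-1}(J'-J)\le0.$$
Together with Lemma 5.2(c), this gives $\frac12\beta_i^2\le\Psi_S(J)-\Psi_S(J^{(i)})$.

On the other hand, $\Psi_{S\setminus\{i\}}(J)\le\Psi_{S\setminus\{i\}}(J^{(i)})$ and $R_S\ge R_{S\setminus\{i\}}$. Lemma 5.2(b) then yields
$$\tfrac12\beta_i^2\le\eta\delta_i+\tfrac32\kappa q_i.$$
Since $0\le f_i\le1$ on channels, Lemma 5.1 gives $\delta_i^2\le4q_i^{1/2}\beta_i^2$. Hence $\delta_i^2\le8\eta q_i^{1/2}\delta_i+12\kappa q_i^{3/2}$, and so
$$\delta_i\le8\eta\,q_i^{1/2}+\sqrt{12\kappa}\,q_i^{3/4}.$$
By step (i) and Jensen's inequality, the average of the $\delta_i$ is at most $(4+\sqrt{12})\sqrt\kappa$.

(iii) *Comparison with the best channel.* Fix $J^*\in\mathcal C$. From $\Psi_S(J)\ge\Psi_S(J^*)$ and (5.2), the average of $f_i(J^*)^2-f_i(J)^2$ is at most $3\kappa/(2\eta)=3\sqrt\kappa$. Therefore
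$$\frac1{n+1}\sum_{i=1}^{n+1}\big(f_i(J^*)^2-f_i(J^{(i)})^2\big)\le(7+\sqrt{12})\sqrt\kappa<10.5\sqrt\kappa.$$
Each $J^{(i)}$ is trained on $n$ examples independent of $z_i$. So the left-hand side has expectation $\mathbb EL(\widehat\Phi)-L(J^*)$.

For a general $\mathcal C$, run the learner on the class $\{(1-\theta)J+\theta\,\mathcal I/m:J\in\mathcal C\}$ and return the corresponding member of $\mathcal C$. By uniform continuity, a small enough $\theta>0$ changes every loss by at most $\sqrt\kappa/4$. This adds at most $\sqrt\kappa/2$ to the bound. ∎

The rate is optimal for the class of all channels, already when $m=2$. With basis states as probes and the labels $|0\rangle,|1\rangle$, the task contains agnostic binary classification on $d$ points. That problem needs $\gtrsim d/\epsilon^2$ examples [24, Chapter 5].

When the labels come from a channel in $\mathcal C$, the inequality $\frac12\|P-Q\|_1\le\sqrt{1-F(P,Q)^2}$ for states [18] shows that $O(d/\epsilon^4)$ probes give expected trace distance $\epsilon$.

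## 6. Conclusions

The table lists the orders of growth at a small constant accuracy. In the last column the output dimension is unrestricted.

| | Two outcomes | $k$ outcomes | Quantum output |
|---|---|---|---|
| Fat-shattering dimension of the loss | $d$ | $d$ | unbounded |
| Probes needed by the worst consistent learner | $d$ | $d$ | $d^2$ |
| Probes needed by the best learner | $d$ | $d$ | $d$ |

The linear dependence on $d$ found in Ref. [2] thus holds for every quantum device with a $d$-dimensional input, however large its output. For measurements we have determined the optimal error up to absolute constants for all $n$, $d$ and $k$, and any fit to the data attains it. For quantum outputs, an arbitrary fit no longer suffices.

One gap remains. Our bound for channels is optimal in excess infidelity, but its consequence for trace distance is known to be optimal only in $d$. We do not know whether $O(d/\epsilon^2)$ exact examples always suffice for trace distance $\epsilon$.
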